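# EXACT RATES AND THE OPTIMAL RADIUS IN DENSITY SUPPORT ESTIMATION BY UNIONS OF BALLS

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be a probability density on $\mathbb R^d$, $d\ge2$, whose support $S$ is compact with Lipschitz boundary. Suppose that near $\partial S$ the density behaves like a regularly varying function, of any index $\alpha>0$, of the distance to $\partial S$. We estimate $S$ by the union of the balls of radius $r$ centered at $n$ observations. For a large class of weights, we obtain a first-order formula for the weighted volume of the symmetric difference, assuming of the radius only that $r\to0$ and $nr^d\to\infty$. The formula holds in mean and almost surely, uniformly in $r$. The exact rates known so far required a smooth boundary, linear or quadratic decay, and a radius too small to be optimal. For nondegenerate weights we prove asymptotic normality for radii up to and including the critical order. If the weight is also continuous, we show that the optimal radius is asymptotically unique and find the exact minimal loss. We then construct a data-driven radius, using no knowledge of the decay of $f$, whose loss is almost surely equivalent to the smallest loss over all radii.

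*Index Terms* — Support estimation, Exact rate of convergence, Optimal radius, Adaptation, Regular variation, Lipschitz boundary.

*AMS Classification:* 62G05, 62G20, 60D05.

## 1 Introduction

Let $X_1,X_2,\dots$ be independent observations from a density $f$ on $\mathbb R^d$ whose support $S$ is compact and unknown. The estimation of $S$ goes back to Rényi and Sulanke (1963) and Geffroy (1964). Rates of convergence are now available for many procedures [see, e.g., Härdle, Park and Tsybakov (1995), Cuevas and Fraiman (1997), and Patschkowski and Rohde (2016)]. We study the estimator of Devroye and Wise (1980),
$$\hat S_n(r)=\bigcup_{i=1}^n\mathcal B(X_i,r),\tag{1.1}$$
where $\mathcal B(x,r)$ is the closed Euclidean ball with center $x$ and radius $r$. Given a weight $g\ge0$, its loss is
$$L_n(r)=d_g(\hat S_n(r),S),\qquad d_g(A,A')=\int_{A\Delta A'}g(x)\,dx.$$
The weight $g\equiv1$ gives the volume of the symmetric difference. The weight $g=f$ gives the false alarm probability in the detection problem of Devroye and Wise.

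Exact rates for (1.1) were found by Biau, Cadre and Pelletier (2008). They assume that $\partial S$ is smooth, that $g$ is continuous, and that $f$ is $\mathcal C^2$ inside $S$ and vanishes at the boundary to order $k\in\{1,2\}$. Their Theorem 3.1 identifies the limit of $(nr_n^d)^{1/k}\,\mathbb EL_n(r_n)$ when
$$nr_n^d\to\infty\quad\text{and}\quad nr_n^{d+k}\to0.\tag{1.2}$$
When $S$ is the unit ball and $g\equiv1$, they also show that this quantity diverges if $nr_n^{d+k}\to\infty$. Biau, Cadre, Mason and Pelletier (2009) added a central limit theorem for $g\equiv1$, again for smooth boundaries and small radii.

Under (1.2), only the uncovered part of $S$ contributes to the leading term, so the risk can be reduced by enlarging the radius. The best radii therefore lie outside (1.2). To our knowledge, the exact risk at those radii has not been determined, and no rule for choosing $r$ has been shown to attain it.

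We address both questions for $d\ge2$ under the Basic Assumptions of Section 2. These ask for a Lipschitz boundary, for a lower bound on $f$ by a regularly varying function $h$ of the distance to the boundary, and for the existence almost everywhere of boundary coefficients for $f$ and $g$. No differentiability of $f$ is needed. The results are as follows.

1. Theorem 3.1 gives one first-order formula for $L_n(r)$ in the whole range $r\to0$, $nr^d\to\infty$. It holds in mean and almost surely, uniformly in $r$. In the range (1.2) it contains Theorem 3.1 of Biau, Cadre and Pelletier (2008).
2. Theorem 3.2 gives asymptotic normality for nondegenerate weights and deterministic radii in this range such that $nr_n^dh(r_n)$ has a finite limit.
3. For continuous nondegenerate weights, Theorem 4.1 gives the exact behavior of $\inf_rL_n(r)$. It also shows that the limiting risk curve has a single minimizer, however the boundary coefficient of $f$ varies along $\partial S$.
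4. For the same weights, Theorem 4.2 provides a radius $\hat r_n$, computed from the sample and $g$ alone, such that $L_n(\hat r_n)/\inf_rL_n(r)\to1$ almost surely.

Optimality is always meant within the family (1.1). For smoother boundaries other estimators converge faster [Härdle, Park and Tsybakov (1995)].

Data-driven radii for (1.1), aimed at the false alarm probability, were proposed by Baíllo, Cuevas and Justel (2000). Rodríguez-Casal and Saavedra-Nieves (2016) select the parameter of the $r$-convex hull. For level sets at a positive level, risk expansions have been used to choose bandwidths by Samworth and Wand (2010), Doss and Weng (2018), and Qiao (2020). The local approximation is Gaussian in those works, whereas here it is Poissonian.

Several of our tools are borrowed. Replacing a set by its tangent half-spaces is a familiar step in stochastic geometry [Yukich (2015)]. Poissonization and local dependence underlie the central limit theorem of Biau, Cadre, Mason and Pelletier (2009); see also del Barrio (2015) for general avoidance functionals. Tuning a parameter on a smaller sample is an idea of Hall (1990), and Danielsson, de Haan, Peng and de Vries (2001) compare two sample sizes to eliminate an unknown exponent.

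Section 2 fixes notation and assumptions. Section 3 treats general weights, and Section 4 treats the choice of the radius. Auxiliary lemmas are proved in Appendix A, and the geometric facts in Appendix B.

## 2 Notation

We write $\lambda$ for Lebesgue measure, $\mu$ for the law of $X_1$, and $\sigma$ for the $(d-1)$-dimensional Hausdorff measure on $\partial S$. We put $\mathcal B_y=\mathcal B(y,1)$, $\mathcal B=\mathcal B_0$ and $\omega_d=\lambda(\mathcal B)$. The signed distance to $\partial S$, positive inside $S$, is denoted by $\delta$. When $r$ is understood,
$$\pi(x)=\mu(\mathcal B(x,r)).$$
The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $r$ and may change at each occurrence.

A Borel function $A\ge0$ has *inner trace* $a\in[0,\infty)$ at $p\in\partial S$ if
$$\varepsilon^{-d}\int_{\mathcal B(p,\varepsilon)\cap S}|A-a|\,d\lambda\to0\quad\text{as }\varepsilon\to0.$$
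It has inner trace $\infty$ if $\min(A,T)$ has inner trace $T$ for every $T>0$. Outer traces are defined with $S^c$ in place of $S$. In particular, an ordinary limit from one side is a trace.

The following conditions are in force throughout.

### Basic Assumptions

- (a) $d\ge2$, and $S$ is compact with Lipschitz boundary (see Appendix B).
- (b) $f=A_f\,h(\delta)$ in the interior of $S$. Here $h$ is an increasing homeomorphism of $[0,\infty)$ such that, for some $\alpha>0$ and all $u>0$, $h(\varepsilon u)/h(\varepsilon)\to u^\alpha$ as $\varepsilon\to0$. The function $A_f$ is bounded below by a constant $c_0>0$ and has an inner trace $a(p)\in[c_0,\infty]$ at $\sigma$-almost every $p$.
- (c) $g=A_g|\delta|^\beta$ off $\partial S$, for some $\beta\ge0$. The function $A_g\ge0$ is locally bounded and has an inner trace $b_+(p)$ and an outer trace $b_-(p)$ at $\sigma$-almost every $p$.

Every continuous $g\ge0$ satisfies (c) with $\beta=0$ and $b_\pm=g$. If $h(u)=u^\alpha$ and $A_f$ is bounded, then $g=f$ satisfies (c) with $\beta=\alpha$, $b_+=a$ and $b_-=0$. The value $a=\infty$ allows $f$ to decay more slowly than $h(\delta)$, or not at all, along part of the boundary.

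We use two standard facts on regular variation [Bingham, Goldie and Teugels (1987, Section 1.5)]. If $u,v\to0$ and $x\in[0,\infty]$, then
$$u/v\to x\iff h(u)/h(v)\to x^\alpha.\tag{2.1}$$
Also, for $0<u\le v\le\max(1,\operatorname{diam}S)$,
$$c\,(v/u)^{\alpha/2}\le h(v)/h(u)\le C\,(v/u)^{2\alpha}.\tag{2.2}$$

A point $p\in\partial S$ is *regular* if the inner unit normal $e_p$ and the three traces exist at $p$. Almost every boundary point is regular. When working at a fixed regular point, we take $e_p$ as the first vector of an orthonormal basis, so that $z_1=\langle z,e_p\rangle$.

## 3 The general case

### 3.1 Convergence

Two lengths govern the loss. The estimator extends at most a distance $r$ beyond $S$, and it leaves holes down to a depth of order
$$\ell=\ell_n(r)=h^{-1}\big(1/(nr^d)\big).$$
We set
$$w=w_n(r)=\max(r,\ell).$$
Thus $w\to0$ if and only if $r\to0$ and $nr^d\to\infty$. We always have $r/w\le1$ and $nr^dh(w)\ge1$. A sequence of pairs $(n,r)$ is *of type* $(\theta,\tau)\in[0,1]\times[1,\infty]$ if, along it,
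$$w\to0,\qquad r/w\to\theta,\qquad nr^dh(w)\to\tau.$$

For $\theta\in[0,1]$, $\tau\in(0,\infty]$, $u\in\mathbb R$ and a compact set $K$, let
$$V_p(u,K)=\exp\Big(-\tau a(p)\int_K(u+\theta y_1)_+^\alpha\,dy\Big),$$
with the convention $\infty\cdot0=0$. Define
$$\Lambda(\theta,\tau)=\int_{\partial S}\int_0^\infty u^\beta\Big[b_+(p)V_p(u,\mathcal B)+b_-(p)\big(1-V_p(-u,\mathcal B)\big)\Big]du\,d\sigma(p).$$
For $u>0$ we have $V_p(u,\mathcal B)\le\exp(-\tau c_0\omega_du^\alpha/2)$, and $V_p(-u,\mathcal B)=1$ when $u\ge\theta$. By dominated convergence, $\Lambda$ is finite and continuous on $[0,1]\times(0,\infty]$.

**Theorem 3.1** *Under the Basic Assumptions,*
$$\lim_{\varepsilon\to0}\ \sup_{(n,r):\,w_n(r)\le\varepsilon}\ \left|\frac{\mathbb EL_n(r)}{w^{1+\beta}}-\Lambda\Big(\frac rw,\;nr^dh(w)\Big)\right|=0.$$
*With probability one, the same statement holds with $L_n(r)$ in place of $\mathbb EL_n(r)$.*

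The formula contains three regimes.

**Corollary 3.1** *Under the Basic Assumptions, consider a sequence of pairs with $r\to0$, $nr^d\to\infty$ and $nr^dh(r)\to t\in[0,\infty]$.*

*(i) If $t=0$, then*
$$\frac{\mathbb EL_n(r)}{\ell^{1+\beta}}\to\frac1\alpha\,\Gamma\Big(\frac{1+\beta}\alpha\Big)\int_{\partial S}\frac{b_+}{(\omega_da)^{(1+\beta)/\alpha}}\,d\sigma.$$

*(ii) If $0<t<\infty$, then $\mathbb EL_n(r)/r^{1+\beta}\to\Lambda(1,t)$.*

*(iii) If $t=\infty$, then $\mathbb EL_n(r)/r^{1+\beta}\to(1+\beta)^{-1}\int_{\partial S}b_-\,d\sigma$.*

*On one event of probability one, these limits hold for $L_n(r)$ along all such sequences.*

To see this, note that $nr^dh(r)=h(r)/h(\ell)$. By (2.1), the sequence is of type $(\min(1,t^{1/\alpha}),\max(1,t))$. The constants in (i) and (iii) are $\Lambda(0,1)$ and $\Lambda(1,\infty)$. Statement (ii) follows from the identity $\Lambda(\theta,\tau)=\theta^{1+\beta}\Lambda(1,\tau\theta^\alpha)$, valid for $\theta>0$.

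The limits in (i) and (ii) are positive if $\sigma(b_+>0,\ a<\infty)>0$. The limit in (iii) is positive if $\sigma(b_->0)>0$.

**Remark 3.1** The hypotheses of Theorem 3.1 in Biau, Cadre and Pelletier (2008) imply the Basic Assumptions, with $h(u)=u^k$ and $a(p)=D^k_{e_p}f(p)/k!$, where $D^k_{e_p}$ is the $k$th derivative along $e_p$. Only the existence of the trace needs comment. Under their hypotheses, $A_f$ is bounded and $A_f(q+ue_q)\to a(q)$ as $u\downarrow0$, for each $q\in\partial S$. For large $j$, put
$$o_j(q)=\sup_{0<u\le1/j}|A_f(q+ue_q)-a(q)|.$$
Let $p$ be a Lebesgue point of $a$ and of all the $o_j$. In tubular coordinates, the upper limit of $\varepsilon^{-d}\int_{\mathcal B(p,\varepsilon)\cap S}|A_f-a(p)|\,d\lambda$ is at most $Co_j(p)$ for every $j$, so it is zero. Since $\ell=(nr^d)^{-1/k}$, Corollary 3.1(i) with $\beta=0$ gives their theorem.

For example, the Epanechnikov density on the unit ball has $h(u)=u$ and $a=(d+2)/\omega_d$. With $g\equiv1$, regime (iii) gives $L_n(r)\sim d\omega_dr$ when $r\to0$ and $nr^{d+1}\to\infty$. The density $f(x)=2x_1$ on $[0,1]^d$ is also covered. Here $h(u)=u$, with $a=2$ on the face $x_1=0$ and $a=\infty$ on the other faces.

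**Proof of Theorem 3.1** The function $\Lambda$ is continuous on the compact set $[0,1]\times[1,\infty]$. It therefore suffices to prove convergence to $\Lambda(\theta,\tau)$ along every sequence of type $(\theta,\tau)$, with a null set that does not depend on the sequence. By linearity in $g$, we may assume that $g$ vanishes on $S$ or on $S^c$. Then $L_n(r)$ is monotone in $r$. Let $N$ be a Poisson variable with mean $n$, independent of the observations.

*Step 1: the mean.* The probability that $x\in\hat S_n(r)\Delta S$ is $(1-\pi(x))^n$ for $x\in S$, and $1-(1-\pi(x))^n$ for $x\notin S$. Put
$$F(x)=w^{-\beta}g(x)\,\mathbb P\big(x\in\hat S_n(r)\Delta S\big).$$
By Lemma A.1, $F$ vanishes where $\delta<-r$, and $F\le C(1+|\delta|/w)^{-2}$.

Since $\sup_{0\le v\le1}|(1-v)^n-e^{-nv}|\to0$, Lemma A.2 shows that, at every regular point $p$, the function $z\mapsto F(p+wz)$ converges in $L^1_{\rm loc}$ to
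$$|z_1|^\beta\Big[b_+(p)V_p(z_1,\mathcal B)\mathbf 1_{\{z_1>0\}}+b_-(p)\big(1-V_p(z_1,\mathcal B)\big)\mathbf 1_{\{z_1<0\}}\Big].$$
Lemma B.1 now applies. The same argument works for $L_N$, with $e^{-n\pi}$ in place of $(1-\pi)^n$. Hence
$$w^{-1-\beta}\,\mathbb EL_n(r)\to\Lambda(\theta,\tau),\qquad w^{-1-\beta}\,\mathbb EL_N(r)\to\Lambda(\theta,\tau).\tag{3.1}$$

*Step 2: almost sure convergence for $r\le n^{-\gamma}$, where $\gamma=1/(4d+8\alpha)$.* Let $\mathcal G_n$ be the set of radii $r=e^{-j/n}$, $j\in\mathbb N$, such that $n^{-1/d}\le r\le3n^{-\gamma}$ and $w_n(r)\le1$. It has $O(n\log n)$ elements. Fix $\eta\in(0,1)$ and $r\in\mathcal G_n$. Write $L_N(r)=L'+L''$, where $L''$ is the contribution of the points with $\delta>w(\log n)^{4/\alpha}$.

Lemma A.1 gives $\mathbb EL''\le Ce^{-c\log^2n}$. Since $w\ge n^{-1/d}$, Markov's inequality shows that $\mathbb P(|L''-\mathbb EL''|>\eta w^{1+\beta})$ decays faster than any power of $n$, uniformly over $\mathcal G_n$.

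To treat $L'$, partition $\mathbb R^d$ into lattice cubes of side $3r$, and divide them into $2^d$ classes by the parities of their indices. Two cubes of one class are more than $2r$ apart, so the contributions to $L'$ within a class are independent. Each contribution lies in $[0,b]$, where
$$b=Cr^dw^\beta(\log n)^{4\beta/\alpha}.$$
By (A.1), their means add up to at most $Cw^{1+\beta}$. Their variances therefore add up to at most $Cbw^{1+\beta}$. Bernstein's inequality, applied in each class, gives
$$\mathbb P\big(|L'-\mathbb EL'|>\eta w^{1+\beta}\big)\le C\exp\big(-c\eta^2wr^{-d}(\log n)^{-4\beta/\alpha}\big).$$
As $d\ge2$, we have $wr^{-d}\ge1/r\ge n^\gamma/3$. This bound also decays faster than any power of $n$.

Conditioning on $N=n$ multiplies these probabilities by at most $C\sqrt n$. By the Borel–Cantelli lemma, almost surely,
$$\max_{r\in\mathcal G_n}w_n(r)^{-1-\beta}\,\big|L_n(r)-\mathbb EL_N(r)\big|\to0.\tag{3.2}$$
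Now take a sequence of type $(\theta,\tau)$ with $r\le n^{-\gamma}$. Let $r^-\le r\le r^+$ be the neighboring numbers of the form $e^{-j/n}$. Then $r^\pm/r\to1$, and $w_n(r^\pm)/w\to1$ by (2.1). Thus the sequences $(n,r^\pm)$ have the same type, and $r^\pm\in\mathcal G_n$ eventually. By (3.1), (3.2) and monotonicity, $w^{-1-\beta}L_n(r)\to\Lambda(\theta,\tau)$.

*Step 3: almost sure convergence for $r>n^{-\gamma}$.* By (2.2), $nr^dh(r)\to\infty$. Hence $w=r$ eventually, and the type is $(1,\infty)$.

Cover $S$ by $O(n^{2\gamma d})$ balls of radius $n^{-2\gamma}/2$ centered in $S$. By (B.2) and (2.2), each has $\mu$-measure at least $cn^{-2\gamma(d+2\alpha)}=cn^{-1/2}$. Almost surely, for all large $n$, each of these balls contains one of $X_1,\dots,X_n$. Then, simultaneously for all $r>n^{-\gamma}$,
$$\{\delta\ge-r+n^{-2\gamma}\}\subset\hat S_n(r)\subset\{\delta\ge-r\}.$$
Lemma B.1 and Basic Assumption (c) give
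$$\varepsilon^{-1-\beta}\int_{\{-\varepsilon\le\delta<0\}}g\,d\lambda\to\frac1{1+\beta}\int_{\partial S}b_-\,d\sigma=\Lambda(1,\infty)\quad\text{as }\varepsilon\to0.$$
Since $n^{-2\gamma}/r\to0$, the required limit follows. Every sequence splits into two parts covered by Steps 2 and 3, which completes the proof. $\square$

### 3.2 Asymptotic normality

Let $\bar g=g\operatorname{sgn}\delta$. Put $\bar g_p(u)=b_+(p)u^\beta$ for $u>0$, and $\bar g_p(u)=-b_-(p)|u|^\beta$ for $u<0$.

**Theorem 3.2** *Suppose that the Basic Assumptions hold and that $\sigma(b_+>0,\ a<\infty)>0$. Let $(r_n)$ be deterministic, with $(n,r_n)$ of type $(\theta,\tau)$ and $\tau<\infty$. Then, writing $w_n=w_n(r_n)$,*
$$\frac{L_n(r_n)-\mathbb EL_n(r_n)}{\sqrt{r_n^d\,w_n^{1+2\beta}}}\ \xrightarrow{\ \mathcal D\ }\ \mathcal N(0,\Sigma^2),$$
*where $0<\Sigma^2<\infty$ is given by*
$$\Sigma^2=\int_{\partial S}\int_{\mathbb R}\int_{\|y\|\le2}\bar g_p(u)\,\bar g_p(u+\theta y_1)\big[V_p(u,\mathcal B\cup\mathcal B_y)-V_p(u,\mathcal B)V_p(u,\mathcal B_y)\big]dy\,du\,d\sigma(p).$$

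This covers regimes (i) and (ii). For $h(u)=u^2$, $\beta=0$ and regime (i), the norming factor is $(n/r_n^d)^{1/4}$, as in Biau, Cadre, Mason and Pelletier (2009). We make no claim about fluctuations in regime (iii).

**Proof** We drop the index $n$ from $r_n$ and $w_n$, and first study $L_N(r)$.

*Step 1: the variance.* The events $\{x\notin\hat S_N(r)\}$ and $\{x'\notin\hat S_N(r)\}$ have covariance
$$C_n(x,x')=e^{-n\mu(\mathcal B(x,r)\cup\mathcal B(x',r))}-e^{-n\pi(x)-n\pi(x')}.$$
It lies in $[0,e^{-n\pi(x)}]$. It vanishes if $\|x-x'\|>2r$ or if one of the two points has $\delta<-r$. Thus $\operatorname{Var}L_N(r)=r^dw^{2\beta}\int F\,d\lambda$, where
$$F(x)=w^{-2\beta}\int_{\|y\|\le2}\bar g(x)\,\bar g(x+ry)\,C_n(x,x+ry)\,dy.$$
Lemma A.1 gives $|F|\le C(1+|\delta|/w)^{-2}$. For fixed $y$ and $x=p+wz$, Lemma A.2 gives the limit of the integrand in $L^1_{\rm loc}(dz)$. The integrand is bounded on bounded sets of $z$, uniformly in $y$, so we may integrate this limit over $y$. Lemma B.1 then yields
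$$r^{-d}w^{-1-2\beta}\operatorname{Var}L_N(r)\to\Sigma^2<\infty.\tag{3.3}$$

*Step 2: positivity.* Expanding $\exp\big(n\mu(\mathcal B(x,r)\cap\mathcal B(x',r))\big)-1$ in a power series gives
$$\operatorname{Var}L_N(r)=\sum_{j\ge1}\frac{n^j}{j!}\int\Big(\int_{\bigcap_{i\le j}\mathcal B(x_i,r)}\bar g\,e^{-n\pi}\,d\lambda\Big)^2d\mu(x_1)\cdots d\mu(x_j).$$
Keep only the term $j=1$, restricted to $2w\le\delta(x_1)\le3w$. On this set, $nf\ge c_0nh(w)\ge c_0r^{-d}$. Lemmas A.2 and B.1, used as in Step 1, give
$$\Sigma^2\ge c_0\int_{\partial S}\int_2^3\Big(\int_{\mathcal B}b_+(p)(u+\theta y_1)^\beta\,V_p(u,\mathcal B_y)\,dy\Big)^2du\,d\sigma(p).$$
This is positive, because $\tau<\infty$ and $\sigma(b_+>0,\ a<\infty)>0$.

*Step 3: normal approximation.* We use the following bound [Chen and Shao (2004, Theorem 2.6)]. If a finite, centered, $1$-dependent random field $(\xi_i)$ indexed by a subset of $\mathbb Z^d$ has a sum of variance one, then the Kolmogorov distance from this sum to $\mathcal N(0,1)$ is at most $C(d)\sum_i\mathbb E|\xi_i|^3$.

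Let $Z_Q$ be the contribution to $L_N(r)$ of a lattice cube $Q$ of side $3r$. These variables form a $1$-dependent field. By Hölder's inequality and (A.1),
$$\sum_Q\mathbb E|Z_Q-\mathbb EZ_Q|^3\le8(3r)^{2d}\int g(x)^3\,\mathbb P\big(x\in\hat S_N(r)\Delta S\big)dx\le Cr^{2d}w^{1+3\beta}.$$
By (3.3) and Step 2, the Kolmogorov distance for the standardized $L_N(r)$ is $O((r^d/w)^{1/2})$. This tends to zero, since $w\ge r$ and $d\ge2$.

*Step 4: return to a fixed sample size.* The sets $\hat S_N(r)$ and $\hat S_n(r)$ are nested, so
$$\mathbb E|L_N(r)-L_n(r)|\le\int_{\{\delta\ge-r\}}g\;\mathbb E\big|(1-\pi)^N-(1-\pi)^n\big|\,d\lambda.$$
On $\{N\ge n/2\}$, the absolute difference on the right is at most $|N-n|\,\pi e^{-n\pi/2}\le Cn^{-1}|N-n|e^{-n\pi/4}$. Moreover, $\mathbb E|N-n|\le\sqrt n$ and $\mathbb P(N<n/2)\le e^{-cn}$. By (A.1),
$$\mathbb E|L_N(r)-L_n(r)|\le Cn^{-1/2}w^{1+\beta}+Ce^{-cn}.$$
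Eventually $w\ge r\ge n^{-1/d}$. After division by $(r^dw^{1+2\beta})^{1/2}$, the bound becomes $C(w/(nr^d))^{1/2}+o(1)$, which tends to zero. $\square$

## 4 The case of a continuous weight

We turn to the choice of $r$, under the following condition.

**Assumption 1** The function $g$ is continuous, $\beta=0$, and $\sigma(g>0,\ a<\infty)>0$.

For $g\equiv1$, this only requires that $h$ describe the actual decay of $f$ on a part of the boundary of positive measure.

### 4.1 The optimal radius

Let $\nu=d+\alpha$, and define $\rho_n$ by
$$n\rho_n^dh(\rho_n)=1.$$
If $h(u)=u^\alpha$, then $\rho_n=n^{-1/(d+\alpha)}$. Put
$$M(u)=\int_{\mathcal B}(u+y_1)_+^\alpha\,dy,\qquad\psi_+(t)=\int_0^\infty e^{-tM(u)}du,\qquad\psi_-(t)=\int_{-1}^0\big(1-e^{-tM(u)}\big)du.$$
For $s>0$, let
$$R_\pm(s)=s\int_{\partial S}g(p)\,\psi_\pm\big(a(p)s^\nu\big)\,d\sigma(p),\qquad R=R_++R_-.$$
Thus $R(s)=s\Lambda(1,s^\nu)$.

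**Theorem 4.1** *Suppose that the Basic Assumptions and Assumption 1 hold. Then $R$ has a unique minimizer $s_*\in(0,\infty)$, and $R(s_*)>0$. With probability one,*
$$\rho_n^{-1}\inf_{r>0}L_n(r)\to R(s_*),$$
*and, simultaneously for all sequences $(r_n)$,*
$$\frac{L_n(r_n)}{\inf_{r>0}L_n(r)}\to1\iff\frac{r_n}{\rho_n}\to s_*.$$
*Both statements also hold for the function $r\mapsto\mathbb EL_n(r)$.*

When $a$ varies along the boundary, $R$ is a mixture of dilated copies of one curve. Unimodality of that curve would not imply uniqueness for the mixture. We show instead that all the copies become strictly convex after one common change of variable, which depends only on $d$ and $\alpha$.

**Proof** The functions $R_\pm$ are positive and continuous. Since $M(u)\le\omega_d(1+u)^\alpha$ for $u\ge0$, we have $\psi_+(t)\ge ct^{-1/\alpha}-1$. Hence $R_+(s)\ge cs^{-d/\alpha}-Cs$, which tends to infinity as $s\to0$. The ratio $R_-(s)/s$ is nondecreasing, so $R_-(s)\to\infty$ as $s\to\infty$. Therefore $R$ attains a positive minimum.

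To prove uniqueness, let $E$ be a standard exponential variable. The function $M$ maps $(-1,\infty)$ increasingly onto $(0,\infty)$, and $\mathbb P(M^{-1}(E/t)>u)=e^{-tM(u)}$. It follows that $(\psi_++\psi_-)(t)=\mathbb E|M^{-1}(E/t)|$. With $\zeta(s)=s\,|M^{-1}(s^{-\nu})|$, we obtain, for $a<\infty$,
$$s\,(\psi_++\psi_-)(as^\nu)=\mathbb E\Big[(E/a)^{1/\nu}\,\zeta\big((a/E)^{1/\nu}s\big)\Big].\tag{4.1}$$
For $a=\infty$, the left side equals $s$.

By Lemma A.4, there is $\kappa>0$ such that $\zeta(s)$ is a strictly convex function of $\xi(s)=\int_1^sv^{-\kappa}dv$. So is $\zeta(xs)$ for every $x>0$, because $\xi(xs)=x^{1-\kappa}\xi(s)+\xi(x)$. So is $s$ itself, because $ds/d\xi=s^\kappa$ is strictly increasing. By (4.1), $R$ is a strictly convex function of $\xi$, and its minimizer is unique.

Set $R(0)=R(\infty)=\infty$. We claim that almost surely, for every sequence of pairs with $n\to\infty$ and $r\ge0$,
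$$r/\rho_n\to s\in[0,\infty]\quad\Longrightarrow\quad L_n(r)/\rho_n\to R(s).\tag{4.2}$$
Write $L_n=L_n^++L_n^-$, where the two terms are the losses for the weights $g\mathbf 1_S$ and $g\mathbf 1_{S^c}$. If $0<s<\infty$, then $nr^dh(r)\to s^\nu$, and Corollary 3.1(ii) gives $L_n^\pm(r)/\rho_n\to R_\pm(s)$.

If $s=0$, then for each $s'>0$ we eventually have $L_n(r)\ge L_n^+(s'\rho_n)$. Letting $s'\to0$ proves (4.2) in this case. If $s=\infty$, use $L_n(r)\ge L_n^-(s'\rho_n)$ and let $s'\to\infty$.

The assertions about $L_n$ follow from (4.2), the compactness of $[0,\infty]$, and the uniqueness of $s_*$. The proof for $\mathbb EL_n$ is the same. $\square$

### 4.2 A data-driven radius

Both $\rho_n$ and $s_*$ depend on $f$. We avoid estimating $\alpha$, $h$ or $a$. Instead, we find the best radius for a subsample and carry it to the full sample by means of a statistic that scales like $\rho_n$.

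For $n\ge2$, let
$$G_n(r)=\lambda(\hat S_n(2r))-\lambda(\hat S_n(r)),\qquad G_n^*=\min_{r\ge(\log n/n)^{1/d}}G_n(r),$$
and let $\tilde r_n$ be the smallest minimizer. The function $G_n$ is continuous. Since $\hat S_n(2r)=\hat S_n(r)+\mathcal B(0,r)$, the Brunn–Minkowski inequality gives
$$G_n(r)\ge d\,\omega_d^{1/d}\,r\,\lambda(\hat S_n(r))^{1-1/d}.\tag{4.3}$$
In particular, the minimum exists and is positive.

Choose integers $m=m_n\to\infty$ with $m/n\to0$, for instance $m=\lceil\sqrt n\,\rceil$. Let $\hat q_n$ be the smallest minimizer on $[0,1]$ of the continuous function
$$r\mapsto d_g\big(\hat S_m(r),\hat S_n(\tilde r_n)\big).$$
The proposed radius is
$$\hat r_n=\hat q_n\,G_n^*/G_m^*.$$

**Theorem 4.2** *Suppose that the Basic Assumptions and Assumption 1 hold. Then, with probability one,*
$$\frac{\hat r_n}{\rho_n}\to s_*\qquad\text{and}\qquad\frac{L_n(\hat r_n)}{\inf_{r>0}L_n(r)}\to1.$$

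**Proof** The weight $1$ satisfies Assumption 1 whenever $g$ does. We work on an event of probability one on which Corollary 3.1 holds for both weights and for their restrictions to $S$ and $S^c$.

*Step 1: the scale statistic.* In this step, $L_n^\pm$ and $R_\pm$ refer to the weight $1$. We have
$$G_n(r)=\big[L_n^+(r)-L_n^+(2r)\big]+\big[L_n^-(2r)-L_n^-(r)\big],$$
and both brackets are nonnegative. Put
$$G(s)=R_+(s)-R_+(2s)+R_-(2s)-R_-(s),\qquad G(0)=G(\infty)=\infty.$$
The function $R_+$ is nonincreasing, being a limit of nonincreasing functions, and $R_-(2s)\ge2R_-(s)$. Hence $G>0$. We claim that, for $n\to\infty$ and $r\ge(\log n/n)^{1/d}$,
$$r/\rho_n\to s\in[0,\infty]\quad\Longrightarrow\quad G_n(r)/\rho_n\to G(s).\tag{4.4}$$

For $0<s<\infty$, this is Corollary 3.1(ii). For $s=\infty$, it follows from (4.3), since eventually $\lambda(\hat S_n(r))\ge\lambda(\hat S_n(\rho_n))$, and the latter tends to $\lambda(S)>0$.

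Suppose that $s=0$. Then $nr^d\to\infty$ and $nr^dh(r)\to0$, so Corollary 3.1(i) applies to $r$ and to $2r$, with the same positive constant. By (2.1), $\ell_n(2r)/\ell_n(r)\to2^{-d/\alpha}$. Thus $G_n(r)\ge c\,\ell_n(r)$ eventually. Finally, $h(\ell_n(r))/h(\rho_n)=(\rho_n/r)^d\to\infty$, so $\ell_n(r)/\rho_n\to\infty$. This proves (4.4).

By (2.2), $\rho_n\ge cn^{-1/(d+\alpha/2)}$. For each fixed $s\in(0,\infty)$, the radius $s\rho_n$ therefore belongs eventually to the range defining $G_n^*$. By (4.4), every limit point of $\tilde r_n/\rho_n$ in $[0,\infty]$ minimizes $G$, and so lies in $(0,\infty)$. Consequently,
$$G_n^*/\rho_n\to\min G\in(0,\infty).\tag{4.5}$$

*Step 2: the subsample.* We return to the weight $g$. By Step 1 and (4.2), $L_n(\tilde r_n)=O(\rho_n)$. By (2.2),
$$\frac mn=\frac{\rho_n^dh(\rho_n)}{\rho_m^dh(\rho_m)}\ge c\Big(\frac{\rho_n}{\rho_m}\Big)^{d+2\alpha},$$
so $\rho_n=o(\rho_m)$. The triangle inequality for $d_g$ and the definition of $\hat q_n$ give, for large $n$,
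$$L_m(\hat q_n)\le L_m(s_*\rho_m)+2L_n(\tilde r_n)=\big(R(s_*)+o(1)\big)\rho_m.$$
By (4.2) and the uniqueness of $s_*$, it follows that $\hat q_n/\rho_m\to s_*$. Together with (4.5), this yields
$$\frac{\hat r_n}{\rho_n}=\frac{\hat q_n}{\rho_m}\cdot\frac{G_n^*/\rho_n}{G_m^*/\rho_m}\to s_*.$$
The second assertion follows from Theorem 4.1. $\square$

## A Some auxiliary results

### A.1 Auxiliary results for the proofs of Theorems 3.1 and 3.2

**Lemma A.1** *Let $w=w_n(r)\le1$. Then $\pi(x)=0$ if $\delta(x)<-r$, and $n\pi(x)\ge c(\delta(x)/w)^{\alpha/2}$ if $\delta(x)\ge w$. Moreover, for fixed $j\ge1$ and $\eta>0$,*
$$\int_{\{-r\le\delta\le w\}}g^j\,d\lambda+\int_{\{\delta>w\}}g^je^{-\eta n\pi}\,d\lambda\le Cw^{1+j\beta}.\tag{A.1}$$

**Proof** If $\delta(x)<-r$, the ball $\mathcal B(x,r)$ misses $S$. If $\delta(x)\ge w\ge r$, then $\delta\ge\delta(x)/2$ on $\mathcal B(x,r/2)$. Using $nr^dh(w)\ge1$ and (2.2), we get
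$$n\pi(x)\ge c\,nr^dh(\delta(x)/2)\ge c\,h(\delta(x))/h(w)\ge c(\delta(x)/w)^{\alpha/2}.$$
Both integrands in (A.1) are therefore at most $Cw^{j\beta}(1+|\delta|/w)^{-2}$, and (B.3) applies. $\square$

**Lemma A.2** *Consider a sequence of type $(\theta,\tau)$ and a regular point $p$. Let $K$ be a fixed finite union of closed unit balls, and let $y\in\mathbb R^d$ be fixed. As functions of $z$,*
$$e^{-n\mu(p+wz+rK)}\to V_p(z_1,K),\qquad w^{-\beta}\bar g(p+wz+ry)\to\bar g_p(z_1+\theta y_1)$$
*in $L^1_{\rm loc}$. Both sequences are uniformly bounded on bounded sets.*

**Proof** Boundedness is clear. The second limit follows from (B.1), the definition of $b_\pm(p)$, and the continuity of translations in $L^1_{\rm loc}$.

For the first limit, it suffices to prove local convergence in measure. Let $\iota(z)=\max_{v\in K}(z_1+\theta v_1)$. The set $\{\iota=0\}$ is a hyperplane and can be ignored. If $\iota(z)<0$, then by (B.1) the set $p+wz+rK$ eventually misses $S$, and both sides equal $1$. On $\{\iota>0\}$, the integral $J(z)=\int_K(z_1+\theta v_1)_+^\alpha\,dv$ is positive.

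Put $f_w(z)=f(p+wz)/h(w)$. Then
$$n\mu(p+wz+rK)=nr^dh(w)\int_Kf_w\Big(z+\frac rwv\Big)dv.$$
By monotonicity, $h(wu)/h(w)\to u^\alpha$ locally uniformly in $u\ge0$. If $a(p)<\infty$, then (B.1) and the definition of the trace give $f_w\to a(p)(z_1)_+^\alpha$ in $L^1_{\rm loc}$. Hence the last integral tends to $a(p)J(z)$ in $L^1_{\rm loc}$. This proves the claim on $\{\iota>0\}$, whether $\tau$ is finite or not.

If $a(p)=\infty$, bound $A_f$ below by $\min(A_f,T)$, apply the same argument, and let $T\to\infty$. $\square$

### A.2 Auxiliary results for the proof of Theorem 4.1

Let $\phi(v)=v_+^\alpha$ and $H(x)=\omega_{d-1}(1-x^2)_+^{(d-1)/2}$, so that $M=\phi*H$. Both $\phi$ and $H$ are locally absolutely continuous. The function $M$ is $\mathcal C^1$, and $M'=\phi'*H>0$ on $(-1,\infty)$. On this interval, define
$$W(u)=\nu\frac{M(u)}{M'(u)}-u.$$
Differentiating $\varrho^\nu M(u/\varrho)=\int_{\mathcal B(0,\varrho)}(u+y_1)_+^\alpha\,dy$ at $\varrho=1$ shows that $\nu M-uM'$ is the integral of $(u+y_1)_+^\alpha$ over the unit sphere. Hence $W$ is continuous and positive.

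**Lemma A.3** *The function $W$ is smooth on $(-1,1)\cup(1,\infty)$. Its derivative $Y=W'$ satisfies*
$$0<Y(u)<Y(0)\quad(-1<u<0),\qquad Y(u)>Y(0)\quad(u>0,\ u\ne1).$$

**Proof** *Step 1: smoothness.* Smoothness on $(1,\infty)$ is clear. For $|u|<1$, the substitution $v=(1+u)x$ in $\int\phi(v)H(u-v)\,dv$ gives
$$M(u)=\omega_{d-1}(1+u)^{\alpha+\frac{d+1}2}\int_0^1x^\alpha(1-x)^{\frac{d-1}2}\big[2-(1+u)(1-x)\big]^{\frac{d-1}2}dx.$$
The integral is a smooth positive function of $u<1$. So $W$ extends smoothly to $[-1,1)$, with
$$W(-1)=1,\qquad Y(-1)=\frac{d-1}{2\alpha+d+1}\in\Big(0,\frac d\alpha\Big).$$

*Step 2: differential equations.* Almost everywhere, $M''=\phi'*H'$. Write $u=v+x$, so that $1-u^2=(1-x^2)-2uv+v^2$. Using $(1-x^2)H'=-(d-1)xH$ and $v\phi'=\alpha\phi$, we find
$$\begin{aligned}(1-u^2)M''&=-(d-1)(uM'-\alpha M)-2\alpha uM'+\alpha(\alpha+1)M\\&=\alpha\nu M-(\nu+\alpha-1)uM'.\end{aligned}$$
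By continuity, this holds for all $u>-1$, $u\ne1$. We also have
$$Y=\nu-1-\nu MM''/(M')^2.\tag{A.2}$$
Eliminating $M''$, and then differentiating twice, gives
$$(1-u^2)Y=\nu-1+(d-1)uW-\alpha W^2,\tag{A.3}$$
$$(1-u^2)Y'=(d-1)W+\big((d+1)u-2\alpha W\big)Y,\tag{A.4}$$
$$(1-u^2)Y''+\big(2\alpha W-(d+3)u\big)Y'=2Y(d-\alpha Y).\tag{A.5}$$

Let $M_b(u)=\int_0^\infty v^bH(u-v)\,dv$. If $u>1$, or if $\alpha>1$ and $u>-1$, then $M'=\alpha M_{\alpha-1}$ and $M''=\alpha(\alpha-1)M_{\alpha-2}$. In these cases (A.2) becomes
$$Y-\frac d\alpha=\frac{\nu(1-\alpha)}\alpha\Big(\frac{M_\alpha M_{\alpha-2}}{M_{\alpha-1}^2}-1\Big).\tag{A.6}$$
The bracket is positive by the Cauchy–Schwarz inequality, and it tends to $0$ as $u\to\infty$.

*Step 3: initial monotonicity.* Let $u_1$ be the largest $u\in(-1,1]$ such that $Y<d/\alpha$ on $[-1,u)$. Equation (A.5) at $u=-1$ gives $Y'(-1)>0$. Suppose that $Y'$ had a first zero in $(-1,u_1)$. At that point, $Y''\le0$ and $0<Y<d/\alpha$, contradicting (A.5). Hence $Y$ is positive and strictly increasing on $[-1,u_1)$.

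*Step 4: the case $\alpha=1$.* Here $M''=H$. By (A.2), $Y<d$ on $(-1,1)$ and $Y=d$ on $(1,\infty)$. Thus $u_1=1$, and the lemma follows.

*Step 5: the case $\alpha<1$.* On $(-1,0]$ we have $M''\ge0$, because $H'\ge0$ on the negative half-line. By (A.2), $Y\le\nu-1<d/\alpha$ there, so $u_1>0$.

Suppose that $Y(u)=d/\alpha$ at some $u\in(0,1)$. Then (A.3) reads
$$(\alpha W-d\,u)(W+u/\alpha)=\nu(\alpha-1)/\alpha<0.$$
Thus $\alpha W<d\,u$, and (A.4) gives $(1-u^2)Y'=(d+1)(d\,u/\alpha-W)>0$. So $Y$ can cross the level $d/\alpha$ in $(0,1)$ only upwards, and $Y\ge d/\alpha$ on $[u_1,1)$. By (A.6), $Y>d/\alpha$ on $(1,\infty)$. Since $Y(0)<d/\alpha$, the lemma follows from Step 3.

*Step 6: the case $\alpha>1$.* By (A.6), $Y$ is continuous on $(-1,\infty)$, is smaller than $d/\alpha$, and tends to $d/\alpha$ at infinity. Hence $u_1=1$ and $Y(1)>Y(0)$.

Suppose that $Y\le Y(0)$ somewhere in $(1,\infty)$. Then $Y$ attains its minimum over $[1,\infty)$ at an interior point, where $Y'=0$ and $Y''\ge0$. By (A.5), $Y\le0$ at that point. Therefore $Y$ has a largest zero $u_2>1$, and $Y'(u_2)\ge0$. But (A.4) gives $(1-u_2^2)Y'(u_2)=(d-1)W(u_2)>0$, a contradiction. $\square$

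**Lemma A.4** *Let $\kappa=Y(0)>0$. Then $\zeta(s)=s|M^{-1}(s^{-\nu})|$ is a strictly convex function of $\xi(s)=\int_1^sv^{-\kappa}dv$.*

**Proof** Put $u=u(s)=M^{-1}(s^{-\nu})$. This function decreases from $\infty$ to $-1$ and vanishes at $s_0=M(0)^{-1/\nu}$. We have $su'=-\nu M/M'=-(W+u)$, so $(su)'=-W(u)$. With $P(s)=s^\kappa W(u(s))>0$, it follows that
$$\frac{d\zeta}{d\xi}=-P(s)\quad(s<s_0),\qquad\frac{d\zeta}{d\xi}=P(s)\quad(s>s_0).$$
The function $P$ is continuous. Whenever $u\ne1$,
$$s\,(\log P)'(s)=\kappa-\Big(1+\frac u{W(u)}\Big)Y(u).$$
By Lemma A.3, the right side is negative for $u>0$ and positive for $-1<u<0$. Thus $P$ is strictly decreasing on $(0,s_0)$ and strictly increasing on $(s_0,\infty)$. Consequently, $d\zeta/d\xi$ is strictly increasing, with an upward jump at $s_0$. $\square$

## B Geometry

We say that $S$ has Lipschitz boundary if each boundary point has an open neighborhood $U$ such that, in suitable orthonormal coordinates,
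$$S\cap U=\{(y,v)\in\mathbb R^{d-1}\times\mathbb R:\ v\ge\varphi(y)\}\cap U$$
for a Lipschitz function $\varphi$ on $\mathbb R^{d-1}$. In such a chart, write $p(y)=(y,\varphi(y))$.

The function $\varphi$ is differentiable almost everywhere, and $d\sigma=(1+\|\nabla\varphi\|^2)^{1/2}dy$ [Evans and Gariepy (1992)]. At a point of differentiability, the inner unit normal is $e_p=(-\nabla\varphi,1)/(1+\|\nabla\varphi\|^2)^{1/2}$. The rescaled graphs converge locally uniformly to the tangent hyperplane there, so
$$\varepsilon^{-1}\delta(p+\varepsilon z)\to\langle z,e_p\rangle\quad\text{locally uniformly in }z,\text{ as }\varepsilon\to0.\tag{B.1}$$

For all small $\varepsilon$ and all $x\in S$,
$$\mathcal B(x,\varepsilon)\text{ contains a ball of radius }c\varepsilon\text{ on which }\delta\ge c\varepsilon.\tag{B.2}$$
Indeed, if $\delta(x)\ge\varepsilon$, center this ball at $x$. Otherwise, center it at $x+(0,\varepsilon/2)$ in one of finitely many charts covering $\partial S$.

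The next lemma replaces integration over a tubular neighborhood, which need not exist in our setting.

**Lemma B.1** *Let $\varepsilon_j\to0$. Let $F_j$ be Borel functions that vanish outside a fixed bounded set and satisfy $|F_j|\le C(1+|\delta|/\varepsilon_j)^{-2}$. Suppose that, for $\sigma$-almost every $p$,*
$$F_j(p+\varepsilon_jz)\to F(p,\langle z,e_p\rangle)\quad\text{in }L^1_{\rm loc}(dz).$$
*Then*
$$\varepsilon_j^{-1}\int F_j\,d\lambda\to\int_{\partial S}\int_{\mathbb R}F(p,u)\,du\,d\sigma(p).$$

**Proof** Write $\varepsilon=\varepsilon_j$. Choose finitely many continuous functions $\chi\ge0$, each compactly supported in a chart, whose sum is $1$ near $\partial S$. Away from $\partial S$ we have $F_j=O(\varepsilon^2)$. It therefore suffices to treat $\chi F_j$ for one such $\chi$.

On the support of $\chi$, we have $|\delta(y,v)|\ge c|v-\varphi(y)|$. This is because a nearest boundary point either lies on the Lipschitz graph, or lies outside the chart and hence at a distance bounded below.

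For fixed $y'\in[0,1]^{d-1}$, the map $(y,v)\mapsto p(y)+\varepsilon(y',v)$ is a bijection of $\mathbb R^d$ that multiplies volumes by $\varepsilon$. Averaging over $y'$ gives
$$\varepsilon^{-1}\int\chi F_j\,d\lambda=\int_{\mathbb R^{d-1}}\int_Z(\chi F_j)\big(p(y)+\varepsilon z\big)\,dz\,dy,\qquad Z=[0,1]^{d-1}\times\mathbb R.$$
For $z=(y',v)$, the height of $p(y)+\varepsilon z$ above the graph is $\varepsilon(v+O(1))$, uniformly. So the integrand is bounded by $C(1+|v|)^{-2}$. It also vanishes for $y$ outside a fixed bounded set.

If $p(y)$ is not in the support of $\chi$, the inner integral tends to $0$. For almost every other $y$, the hypothesis and the preceding bound show that it tends to
$$\chi(p)\int_ZF(p,\langle z,e_p\rangle)\,dz=\chi(p)\sqrt{1+\|\nabla\varphi(y)\|^2}\int_{\mathbb R}F(p,u)\,du,\qquad p=p(y).$$
Dominated convergence in $y$ and summation over $\chi$ complete the proof. $\square$

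In particular, Lemma B.1 and (B.1) give
$$\int_{\{\delta\ge-1\}}\big(1+|\delta|/\varepsilon\big)^{-2}d\lambda\le C\varepsilon,\qquad0<\varepsilon\le1.\tag{B.3}$$
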